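# Zero-Dynamics Conditions for Recurrent Equilibrium Network Control of Plants with Known Slope-Restricted Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions under which a time-invariant recurrent equilibrium network globally exponentially stabilizes, at a prescribed rate, a partially observed discrete-time linear system with known slope-restricted scalar nonlinearities. The network consists of ReLU neurons and copies of the plant nonlinearity, and may be very large. One set of weights serves every nonlinearity in the slope class. The conditions follow from two uncoupled linear matrix inequalities, which in turn follow from the bilinear synthesis inequality of Junnarkar, Yin, Gu, Arcak and Seiler. When the number of nonlinearities does not exceed the number of states, inputs or outputs, we obtain an exact result for almost every well-posed plant: every nonlinearity in the class can be stabilized at the prescribed rate if and only if every constant gain in the class can. Examples show an unbounded gap to the bilinear inequality, and show that slope restriction, knowledge of the nonlinearity and the dimension condition cannot be dropped.

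## I. Introduction

Stability of a neural network controller can be certified by bounding its activations with quadratic constraints. Junnarkar, Yin, Gu, Arcak and Seiler [1], building on [2], did this for controllers based on the recurrent equilibrium network (REN) [3]. Their Theorem 2 gives a stabilizing REN for a partially observed plant with sector-bounded nonlinearities whenever a matrix inequality is feasible. That inequality is only sufficient, and it is convex only once the plant multiplier is fixed. The extension to dissipativity in [4] is also only partially convexified.

When the nonlinearity is known and slope restricted, the controller can contain a copy of it. Observer-based designs of this kind use linear matrix inequalities (LMIs) to find a quadratically certified observer and state feedback [5], [6]. The recent separation principle in [7] starts from a contracting observer and a contracting state feedback, and obtains them from LMIs for neural network plants. The Youla parameterization in [8] assumes that a base controller and a contracting observer are given.

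This paper asks when such a plant can be stabilized by a REN, without prescribing the form of the certificate. An obvious necessary condition for stabilizing every nonlinearity in a slope class is that every constant gain in the class can be stabilized. In stability analysis, sufficiency of the corresponding condition is Kalman's conjecture, which fails in discrete time already at order two [9]. We show that its counterpart for synthesis holds for almost every plant with few nonlinearities.

*1) Contributions:* All positive results concern well-posed plants whose slope-restricted nonlinearity is available to the controller as an activation function.

- Theorem 1 constructs a globally exponentially stabilizing REN from two conditions on zero-output trajectories. It allows any number of nonlinearities.
- Theorem 2 certifies these conditions by two uncoupled LMIs in which the multipliers are decision variables. Both LMIs are feasible whenever the inequality of [1, Theorem 2] is.
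- Theorem 3 treats plants with no more nonlinearities than states, inputs or outputs. For almost all of them, the constant-gain condition is necessary and sufficient. No causal controllers then achieve a better worst-case rate over the class than RENs do.

Section IV-B gives a plant that is stabilizable at every positive rate for every gain $L>0$ at the input of its nonlinearity. For $L\ge1$, neither the inequality of [1] nor the usual quadratic observer certificate is feasible.

Both examples in [1] have known slope-restricted nonlinearities. For unknown or merely sector-bounded nonlinearities, our conclusions are false in general (Section IV-C), and [1, Theorem 2] is not superseded. We give no useful bound on the number of neurons.

Several ingredients are borrowed. The estimator uses incremental detectability [11], familiar from moving horizon estimation [12], and a finite version of McShane's extension formula [13]. The steering step integrates a differential control law along a path, as in continuation methods [14] and control contraction metrics [15]. The update of the stored plan resembles nonlinear system level synthesis [16]. The closest precedent we know for Theorem 3 is the spectral test for open-loop stabilizability of continuous-time bimodal systems in [10].

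*2) Notation:* The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|x\|_X^2=x^\top Xx$. The vector of ones is $\mathbf 1$. The set $\mathcal D$ consists of the diagonal $n_\Delta\times n_\Delta$ matrices with entries in $[-1,1]$. The set $\mathcal S$ consists of the elementwise maps $\Delta:\mathbb R^{n_\Delta}\to\mathbb R^{n_\Delta}$ with $\Delta(0)=0$ whose components are 1-Lipschitz. Unless stated otherwise, $c$ denotes a constant that may change from line to line but does not depend on $\Delta$, time or signals.

## II. Partially Observed Linear Systems with Slope-Restricted Nonlinearity

### A. Problem Formulation

The plant is that of [1, Section III], a linear system $G$ in feedback with a static map $\Delta$:

$$
\begin{aligned}
x(k+1)&=A_Gx(k)+B_{G1}q(k)+B_{G2}u(k),\\
y(k)&=C_{G1}x(k),\\
p(k)&=C_{G2}x(k)+D_{G3}q(k),\qquad q(k)=\Delta(p(k)).
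\end{aligned}\tag{1}
$$

The dimensions of $x,u,y,q$ are $n_G,n_u,n_y,n_\Delta$. We write $B=B_{G2}$ and $C=C_{G1}$, and we take the slope intervals to have been normalized by a loop transformation.

**Assumption 1.** The map $\Delta$ belongs to $\mathcal S$, and the controller may use its components as activation functions.

**Assumption 2.** The matrix $I-D_{G3}\delta$ is invertible for every $\delta\in\mathcal D$.

These assumptions make (1) well posed. Any two points satisfy $\Delta(p)-\Delta(p')=\delta(p-p')$ for some $\delta\in\mathcal D$. By compactness of $\mathcal D$, the map $p\mapsto p-D_{G3}\Delta(p)$ is therefore bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so the map is bijective.

Let $p_\Delta(x)$ be the solution $p$ of the last line of (1). The plant becomes

$$x(k+1)=f_\Delta(x(k))+Bu(k),\qquad f_\Delta(x)=A_Gx+B_{G1}\Delta(p_\Delta(x)).$$

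For any $x,x'$ there is $\delta\in\mathcal D$ such that

$$
\begin{aligned}
f_\Delta(x)-f_\Delta(x')&=A(\delta)(x-x'),\\
A(\delta)&:=A_G+B_{G1}\delta(I-D_{G3}\delta)^{-1}C_{G2}.
\end{aligned}\tag{2}
$$

Both $p_\Delta$ and $f_\Delta$ vanish at zero and are Lipschitz uniformly in $\Delta\in\mathcal S$.

**Problem 1.** Given $\rho\in(0,1]$, find weights of a REN with state $\xi$, and constants $c$ and $\sigma<\rho$, such that the closed-loop state $\zeta=(x,\xi)$ satisfies

$$\|\zeta(k)\|\le c\,\sigma^k\|\zeta(0)\|\tag{3}$$

for all $k\ge0$, all $\zeta(0)$ and all $\Delta\in\mathcal S$.

### B. Controller Parameterization

We use the architecture of [1]:

$$
\begin{aligned}
\xi(k+1)&=A_K\xi(k)+B_{K1}w(k)+B_{K2}y(k),\\
u(k)&=C_{K1}\xi(k)+D_{K1}w(k)+D_{K2}y(k),\\
v(k)&=C_{K2}\xi(k)+D_{K3}w(k)+D_{K4}y(k),\qquad w(k)=\phi(v(k)).
\end{aligned}\tag{4}
$$

Each component of $\phi$ is a ReLU or a component of $\Delta$. Differentiability is not required. For a plant modeled by a tanh network, for instance, the controller has tanh and ReLU neurons.

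**Definition 1.** A *$\Delta$-network* is a map obtained by finitely many compositions and concatenations of the ReLU, the maps $\Delta$ and $p_\Delta$, and linear maps that do not depend on $\Delta$.

The map $f_\Delta$, the maximum norm and the minimum of finitely many numbers are $\Delta$-networks. Every $\Delta$-network vanishes at zero and is Lipschitz uniformly in $\Delta$.

Suppose $(\xi(k),y(k))\mapsto(\xi(k+1),u(k))$ is a $\Delta$-network. Listing its neurons in order of evaluation puts the controller in the form (4). The matrix $D_{K3}$ is then block lower triangular with diagonal blocks $0$ or $D_{G3}$, so the controller is well posed.

### C. Zero Dynamics

**Definition 2.** Condition $Z_\rho(G)$ holds if every solution of

$$x(k+1)=A(\delta_k)x(k),\qquad \delta_k\in\mathcal D,\tag{5}$$

with $Cx(k)=0$ for all $k\ge0$ satisfies $\rho^{-k}x(k)\to0$.

The transposed plant $G^\top$ is defined by the substitution

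$$(A_G,B_{G1},B_{G2},C_{G1},C_{G2},D_{G3})\mapsto(A_G^\top,C_{G2}^\top,C_{G1}^\top,B_{G2}^\top,B_{G1}^\top,D_{G3}^\top).$$

It satisfies Assumption 2. Condition $Z_\rho(G^\top)$ is Definition 2 with $(A(\delta)^\top,B^\top)$ in place of $(A(\delta),C)$.

For $\boldsymbol\delta=(\delta_0,\dots,\delta_{N-1})\in\mathcal D^N$ and $U=(u(0),\dots,u(N-1))$, write the final state of $x(k+1)=A(\delta_k)x(k)+Bu(k)$ as

$$x(N)=\Phi(\boldsymbol\delta)x(0)+R(\boldsymbol\delta)U.$$

**Lemma 1.** Suppose $Z_\rho(G)$ and $Z_\rho(G^\top)$ hold. There is $N\ge2$ such that the following hold with $\epsilon=\rho^N/4$.

(a) For some $\kappa>0$, every solution of (5) satisfies

$$\|x(N)\|\le\epsilon\|x(0)\|+\kappa\max_{0\le k<N}\|Cx(k)\|.\tag{6}$$

(b) There is a matrix function $K$, smooth on a neighborhood of $\mathcal D^N$, such that $\|\Phi+RK\|\le\epsilon$ on $\mathcal D^N$.

*Proof.* Fix any norm and any $\theta>0$. We first show that $Z_\rho(G)$ gives (6), with $\theta\rho^N$ in place of $\epsilon$, for all large $N$. Dividing $A(\delta)$ by $\rho$ reduces this to the case $\rho=1$.

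There is $N_0$ such that every solution with zero output on $0\le k<N_0$ satisfies $\|x(k)\|\le\frac12\|x(0)\|$ for some $1\le k\le N_0$. Otherwise, compactness of the unit sphere and of $\mathcal D$, with a diagonal argument, would give a solution with zero output and $\|x(k)\|\ge\frac12$ for all $k$.

Apply this halving repeatedly, as long as $N_0$ steps remain. Zero output on $0\le k<N$ then implies

$$\|x(N)\|\le c\,2^{-\lfloor N/N_0\rfloor}\|x(0)\|.$$

Take $N$ so large that this factor is below $\theta$. On the compact set of pairs $(x(0),\boldsymbol\delta)$ with $\|x(0)\|=1$ and $\|x(N)\|\ge\theta$, the function $\max_{k<N}\|Cx(k)\|$ is positive. It is thus bounded below by a positive number, while $\|x(N)\|$ is bounded above. This gives $\kappa$, and (a) follows.

Now apply the same result to $G^\top$, in the Euclidean norm, with the sequence $\boldsymbol\delta$ reversed. The transposed solution starting at $\eta$ ends at $\Phi^\top\eta$, and its outputs are the blocks of $R^\top\eta$. For all large $N$ we obtain

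$$\|\Phi^\top\eta\|_2\le\epsilon'\|\eta\|_2+\kappa'\|R^\top\eta\|_2,\qquad \epsilon'=\frac{\epsilon}{2\sqrt{n_G}}.$$

For $\mu>0$ set

$$K=-R^\top(RR^\top+\mu I)^{-1}\Phi,\qquad T=\mu(RR^\top+\mu I)^{-1}.$$

Then $\Phi+RK=T\Phi$. The singular value decomposition of $R$ gives $\|T\|_2\le1$ and $\|R^\top T\|_2\le\sqrt\mu/2$. Hence

$$\|T\Phi\|_2=\|\Phi^\top T\|_2\le\epsilon'+\kappa'\sqrt\mu/2\le2\epsilon'$$

for small $\mu$. Since $\|T\Phi\|\le\sqrt{n_G}\|T\Phi\|_2$, this proves (b). ∎

### D. Estimation and Steering Networks

In this subsection $Z_\rho(G)$ and $Z_\rho(G^\top)$ hold, and $N,\epsilon,\kappa,K$ are those of Lemma 1. Both networks below evaluate the nonlinearity on a finite grid whose spacing is proportional to an error signal. This lets a fixed network achieve the same relative accuracy at every signal size.

**Lemma 2.** There is a $\Delta$-network $\mathcal O$ with the following property. For every $\Delta\in\mathcal S$, every trajectory of (1) with inputs $U$ and outputs $Y$ on $0\le k<N$, and every $\hat x\in\mathbb R^{n_G}$,

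$$\|\mathcal O(\hat x,U,Y)-x(N)\|\le2\epsilon\|\hat x-x(0)\|.$$

*Proof.* Let $E(a)$ and $H(a)$ be the state at time $N$ and the stacked outputs produced by the initial state $a$ under $U$. As functions of $(a,U)$ they are $\Delta$-networks. Let $\ell$ be a Lipschitz constant for both in $a$, uniform in $U$ and $\Delta$. By (2) and (6),

$$\|E(a)-x(N)\|\le\epsilon\|a-x(0)\|+\kappa\|H(a)-Y\|.\tag{7}$$

Put $e=x(0)-\hat x$ and $r=\|H(\hat x)-Y\|$, so that $r\le\ell\|e\|$. Set $M=2\kappa/\epsilon$, and choose $h>0$ with $(\ell+\kappa\ell+\epsilon)h\ell\le\epsilon$. Let $\mathcal G$ be a finite set that contains $0$ and has a point within $h$ of each point of the ball of radius $M$. Define the $i$th component of $\mathcal O$ by

$$\mathcal O_i=\min_{g\in\mathcal G}\Big\{E_i(\hat x+rg)+\kappa\|H(\hat x+rg)-Y\|+\epsilon\|g\|\,r\Big\}.\tag{8}$$

This is a $\Delta$-network. By (7) and $\|rg-e\|\le r\|g\|+\|e\|$, every term in (8) is at least $x_i(N)-\epsilon\|e\|$.

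For the upper bound, suppose first that $\|e\|\ge Mr$. By (7), the term with $g=0$ is at most

$$x_i(N)+\epsilon\|e\|+2\kappa r\le x_i(N)+2\epsilon\|e\|.$$

If $\|e\|<Mr$, choose $g\in\mathcal G$ with $\|rg-e\|\le hr\le h\ell\|e\|$. Its term is at most

$$x_i(N)+\epsilon\|e\|+(\ell+\kappa\ell+\epsilon)h\ell\|e\|\le x_i(N)+2\epsilon\|e\|.\qquad∎$$

**Lemma 3.** There is a $\Delta$-network

$$(e,\bar x_0,\dots,\bar x_{N-1})\mapsto(\nu_0,\dots,\nu_{N-1})$$

such that, for all $\Delta\in\mathcal S$ and all arguments, the sequence

$$e_0=e,\qquad e_{j+1}=f_\Delta(\bar x_j+e_j)-f_\Delta(\bar x_j)+B\nu_j\tag{9}$$

satisfies $\|e_N\|\le2\epsilon\|e\|$ and $\|e_j\|+\|\nu_j\|\le c\|e\|$ for $0\le j<N$.

*Proof.* For a tuple $\boldsymbol\Delta=(\Delta_0,\dots,\Delta_{N-1})\in\mathcal S^N$, let $E_{\boldsymbol\Delta}(a,U)$ be the state at time $N$ of

$$x(j+1)=f_{\Delta_j}(x(j))+Bu(j),\qquad x(0)=a.$$

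We first steer initial states with $\|a\|\le1$, and then rescale.

*Step 1: smooth nonlinearities.* Suppose that each $\Delta_j$ is smooth. By the implicit function theorem, $E_{\boldsymbol\Delta}$ is smooth. Its partial derivatives are $\Phi(\boldsymbol\delta)$ and $R(\boldsymbol\delta)$, where $\boldsymbol\delta=\boldsymbol\delta(a,U)\in\mathcal D^N$ lists the Jacobians of the $\Delta_j$ along the trajectory. Consider

$$\frac{dU}{ds}=K\big(\boldsymbol\delta(sa,U)\big)a,\qquad U(0)=0.\tag{10}$$

The right side is smooth and bounded by $\bar K=\max_{\mathcal D^N}\|K\|$. There is thus a unique solution on $[0,1]$, and $\|U(1)\|\le\bar K$. Along it,

$$\frac{d}{ds}E_{\boldsymbol\Delta}(sa,U(s))=(\Phi+RK)a.$$

Since $E_{\boldsymbol\Delta}(0,0)=0$, Lemma 1(b) gives $\|E_{\boldsymbol\Delta}(a,U(1))\|\le\epsilon$.

*Step 2: finitely many samples.* Let $\bar p$ bound $\|p\|$ along all trajectories with $\boldsymbol\Delta\in\mathcal S^N$, $\|a\|\le1$ and $\|U\|\le\bar K$. For $h>0$, choose an integer $J$ with $Jh\ge\bar p$. The sample vector of $\boldsymbol\Delta$ is

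$$\tau=\big(\Delta_j(ih\mathbf 1)\big)_{0\le j<N,\ |i|\le J}.$$

It lies in the compact polytope $\mathcal P$ of arrays that vanish at $i=0$ and whose entries at consecutive $i$ differ by at most $h$.

Given $\tau\in\mathcal P$, construct a tuple $\boldsymbol\Delta^\tau$ componentwise as follows. Interpolate the samples linearly, and extend by constants outside $[-Jh,Jh]$. Convolve with a fixed smooth probability density supported in $[-h,h]$, and subtract the value at zero. The result belongs to $\mathcal S^N$, is smooth, and depends linearly on $\tau$. If $\tau$ is the sample vector of $\boldsymbol\Delta$, then

$$\|\Delta_j(p)-\Delta_j^\tau(p)\|\le3h\qquad\text{for }\|p\|\le\bar p.$$

Let $(p,q)$ and $(p^\tau,q^\tau)$ solve the algebraic equations in (1) for $\Delta_j$ and $\Delta_j^\tau$ at the same state, with $\|p^\tau\|\le\bar p$. Then

$$q-q^\tau=\delta D_{G3}(q-q^\tau)+b,\qquad \delta\in\mathcal D,\quad\|b\|\le3h.$$

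Assumption 2 gives $\|q-q^\tau\|\le ch$. Propagating this error through $N$ uniformly Lipschitz steps yields

$$\|E_{\boldsymbol\Delta}(a,U)-E_{\boldsymbol\Delta^\tau}(a,U)\|\le ch\qquad(\|a\|\le1,\ \|U\|\le\bar K),$$

with $c$ independent of $h$. Fix $h$ so that this bound is at most $\epsilon/2$.

Let $\psi(a,\tau)$ be the value $U(1)$ obtained from (10) for $\boldsymbol\Delta^\tau$. By continuous dependence of differential equations on parameters, $\psi$ is continuous on $\{\|a\|\le1\}\times\mathcal P$. For every $\boldsymbol\Delta\in\mathcal S^N$ with sample vector $\tau$,

$$\|E_{\boldsymbol\Delta}(a,\psi(a,\tau))\|\le\tfrac32\epsilon.$$

*Step 3: approximation.* Finite sums of ReLU ridge functions are uniformly dense in the continuous functions on a compact subset of Euclidean space [17]. Also, $E_{\boldsymbol\Delta}$ is Lipschitz in $U$ uniformly in $\boldsymbol\Delta$. We can therefore replace $\psi$ by a finite sum

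$$\hat\psi(a,\tau)=\sum_l\gamma_l\,\mathrm{ReLU}(\alpha_l^\top a+\beta_l^\top\tau+b_l)$$

such that $\|E_{\boldsymbol\Delta}(a,\hat\psi(a,\tau))\|\le2\epsilon$.

*Step 4: rescaling.* Put $r=\|e\|$ and $p_j=p_\Delta(\bar x_j)$, and define

$$
\begin{aligned}
t&=\big(\Delta(p_j+ihr\mathbf 1)-\Delta(p_j)\big)_{0\le j<N,\ |i|\le J},\\
(\nu_0,\dots,\nu_{N-1})&=\sum_l\gamma_l\,\mathrm{ReLU}(\alpha_l^\top e+\beta_l^\top t+b_lr).
\end{aligned}
$$

This is a $\Delta$-network, and its output is zero when $e=0$. For $r>0$, set

$$\Delta_j(p)=\big(\Delta(p_j+rp)-\Delta(p_j)\big)/r.$$

These maps belong to $\mathcal S$ and have sample vector $t/r$. Substitution in (1) shows that

$$f_\Delta(\bar x_j+rx)-f_\Delta(\bar x_j)=rf_{\Delta_j}(x).$$

Consequently $\nu=r\hat\psi(e/r,t/r)$ and $e_N=rE_{\boldsymbol\Delta}(e/r,\nu/r)$, so $\|e_N\|\le2\epsilon r$. The other bounds follow from (2) and boundedness of $\hat\psi$ on $\{\|a\|\le1\}\times\mathcal P$. ∎

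### E. Stability Condition

Lemmas 2 and 3 act over windows of $N$ steps. To obtain a time-invariant controller, we store a plan that is allowed to violate the dynamics and correct it at every step.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\rho\in(0,1]$. If $Z_\rho(G)$ and $Z_\rho(G^\top)$ hold, then a well-posed time-invariant REN (4) solves Problem 1. Its weights and the constants in (3) are the same for all $\Delta\in\mathcal S$.

*Proof.* Write $f=f_\Delta$. The controller stores its last $N$ estimates, inputs and outputs in shift registers. It computes

$$\hat x(k)=\mathcal O\big(\hat x(k-N),\ (u(j))_{j=k-N}^{k-1},\ (y(j))_{j=k-N}^{k-1}\big).$$

It also stores a plan $(\bar x_j,\bar u_j)_{j=0}^{N-2}$. We use the convention $\bar x_{N-1}=0$, $\bar u_{N-1}=0$. At time $k$ the controller sets $e=\hat x-\bar x_0$, computes $\nu_j$ and $e_j$ from Lemma 3, and applies

$$
\begin{aligned}
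u(k)&=\bar u_0(k)+\nu_0(k),\\
\bar x_j(k+1)&=\bar x_{j+1}(k)+e_{j+1}(k),\\
\bar u_j(k+1)&=\bar u_{j+1}(k)+\nu_{j+1}(k),\qquad 0\le j\le N-2.
\end{aligned}\tag{11}
$$

All of these maps are $\Delta$-networks, so the controller is a well-posed REN. For arbitrary initial contents of the registers and the plan, every signal on $0\le k\le2N$ is bounded by $c\|\zeta(0)\|$.

Fix $\sigma\in(0,\rho)$ with $\sigma^N\ge\frac34\rho^N$. Then $2\epsilon\le\frac23\sigma^N$.

*Estimation error.* Let $\tilde x=x-\hat x$. For $k\ge N$, Lemma 2 gives $\|\tilde x(k)\|\le2\epsilon\|\tilde x(k-N)\|$, whatever inputs were applied. Hence

$$\|\tilde x(k)\|\le c\sigma^k\|\zeta(0)\|.\tag{12}$$

*Defects of the plan.* Define $d_j=f(\bar x_j)+B\bar u_j-\bar x_{j+1}$ for $0\le j\le N-2$. Equations (9) and (11), with $f(0)=0$, give

$$d_j(k+1)=d_{j+1}(k)\quad(j<N-2),\qquad d_{N-2}(k+1)=e_N(k).$$

Therefore $d_0(k+N-1)=e_N(k)$.

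*Deviation from the plan.* The same equations give

$$f(\hat x(k))+Bu(k)=\bar x_0(k+1)+d_0(k).$$

It follows that $e(k+1)=d_0(k)+\omega(k)$, where

$$\omega(k)=f(x(k))-f(\hat x(k))-\tilde x(k+1).$$

By (12), $\|\omega(k)\|\le c\sigma^k\|\zeta(0)\|$. Lemma 3 now yields

$$\|e(k+N)\|\le\|e_N(k)\|+\|\omega(k+N-1)\|\le\tfrac23\sigma^N\|e(k)\|+c\sigma^k\|\zeta(0)\|.$$

Dividing by $\sigma^{k+N}$ and iterating shows that $\|e(k)\|\le c\sigma^k\|\zeta(0)\|$.

*Remaining states.* For $k\ge N$,

$$\bar x_j(k)=\sum_{l=1}^{N-1-j}e_{j+l}(k-l),\qquad \bar u_j(k)=\sum_{l=1}^{N-1-j}\nu_{j+l}(k-l).$$

By Lemma 3, the plan obeys the same exponential bound. So do $u$, $\hat x=e+\bar x_0$, $x=\hat x+\tilde x$, $y$ and the contents of the registers. This proves (3). ∎

**Remark 1.** The model need not be exact. Choose $T$ with $c\sigma^T\le\rho^T/2$ in (3). Since the closed loop is globally Lipschitz, an error of size at most $\eta\|x(k)\|$ in the state equation changes the $T$-step map by at most $c'\eta\|\zeta\|$ for $\eta\le1$. Exponential stability with rate $\rho$ therefore persists for small $\eta$, uniformly in $\Delta$.

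### F. Convex Stability Condition

Let $\mathcal V$ be the largest subspace of $\ker C$ with $A_G\mathcal V\subseteq\mathcal V+\operatorname{im}B_{G1}$. It is reached in at most $n_G$ steps of the recursion

$$\mathcal V_0=\ker C,\qquad \mathcal V_{i+1}=\{x\in\ker C: A_Gx\in\mathcal V_i+\operatorname{im}B_{G1}\}.$$

Let the columns of $W$ be a basis of

$$\mathcal W=\{(x,q):x\in\mathcal V,\ A_Gx+B_{G1}q\in\mathcal V\},$$

and put $M_G=\begin{bmatrix}A_G&B_{G1}\\C_{G2}&D_{G3}\end{bmatrix}$. Denote by $\mathrm{LMI}_\rho(G)$ the inequality

$$W^\top\left(M_G^\top\begin{bmatrix}X&0\\0&\Lambda\end{bmatrix}M_G-\begin{bmatrix}\rho^2X&0\\0&\Lambda\end{bmatrix}\right)W\prec0\tag{13}$$

in the variables $X\succ0$ and diagonal $\Lambda\succ0$. It holds vacuously if $\mathcal W=\{0\}$.

For comparison, the hypothesis of [1, Theorem 2] produces a controller, a matrix $P\succ0$ and a diagonal matrix $\bar\Lambda=\operatorname{diag}(\Lambda_\Delta,\Lambda_\phi)\succ0$ such that

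$$\mathcal M^\top\begin{bmatrix}P&0\\0&\bar\Lambda\end{bmatrix}\mathcal M\prec\begin{bmatrix}\rho^2P&0\\0&\bar\Lambda\end{bmatrix}.\tag{14}$$

Here $\mathcal M$ is the linear closed-loop map $(\zeta(k),q,z)\mapsto(\zeta(k+1),p,v)$, and $z$ is the output of the loop-transformed activations.

**Theorem 2.** Let Assumptions 1 and 2 hold. If $\mathrm{LMI}_\rho(G)$ and $\mathrm{LMI}_\rho(G^\top)$ are feasible, with independent decision variables, then a REN solves Problem 1. Both LMIs are feasible whenever (14) holds for some controller of any order and width.

*Proof.* Take a solution of (5) with zero output, and set $q(k)=\delta_k(I-D_{G3}\delta_k)^{-1}C_{G2}x(k)$. Then $q(k)=\delta_kp(k)$, so $\|q(k)\|_\Lambda\le\|p(k)\|_\Lambda$. The span of the states $x(k)$ has the property that defines $\mathcal V$, so $(x(k),q(k))\in\mathcal W$.

Since (13) is strict, it also holds with some $\rho'<\rho$. Hence $\|x(k+1)\|_X\le\rho'\|x(k)\|_X$, which proves $Z_\rho(G)$. The same argument proves $Z_\rho(G^\top)$, and Theorem 1 applies.

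Now suppose (14) holds. Evaluate it at $\xi=0$, $z=0$ and $(x,q)\in\mathcal W$. Since $y=0$, the signals $u$, $v$ and $\xi(k+1)$ vanish. What remains is (13), with $X$ the plant block of $P$ and $\Lambda=\Lambda_\Delta$.

By Schur complements, (14) is equivalent to the same inequality for $(\mathcal M^\top,\rho^{-2}P^{-1},\bar\Lambda^{-1})$. The matrix $\mathcal M^\top$ is the closed-loop map of $G^\top$ with the transposed controller. The preceding argument therefore gives $\mathrm{LMI}_\rho(G^\top)$. ∎

The same restriction applies to an observer that consists of a copy of (1) with linear injections of the output error. The injections vanish on $\mathcal W$, so a strict quadratic certificate of rate $\rho$ for its error dynamics, with a diagonal multiplier, implies (13).

### G. Stabilizing Reinforcement Learning Problem

The controller of Theorem 1 can be augmented by a trainable term, following the innovation feedback idea of [8]. Add to $u$ in (11) the output $\tilde u$ of a REN $Q$ with state $\chi$ and input $\iota=y-C\hat x$. Store the applied input in the register. Suppose that, for some $\sigma_Q<\rho$,

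$$
\begin{aligned}
\|\chi(k)\|&\le c\sigma_Q^k\|\chi(0)\|+c\sum_{j<k}\sigma_Q^{k-1-j}\|\iota(j)\|,\\
\|\tilde u(k)\|&\le c\big(\|\chi(k)\|+\|\iota(k)\|\big).
\end{aligned}\tag{15}
$$

Include $\chi$ in $\zeta$ and take $\sigma>\sigma_Q$ in the proof of Theorem 1. The bound (12) does not depend on the inputs, so $\iota=C\tilde x$, $\chi$ and $\tilde u$ decay with rate $\sigma$. The only other change is an additional term $B\tilde u$ in $\omega$. Thus (3) still holds.

Bias-free contracting RENs with rate below $\rho$ satisfy (15) and have an unconstrained parameterization [3]. A reward can therefore be optimized over $Q$ with every iterate stabilizing, without the projections and multiplier updates of [1, Algorithm 2].

## III. Partially Observed Linear Systems with Few Nonlinearities

### A. Problem Formulation

We now ask when constant gains decide Problem 1. Call $\lambda\in\mathbb C$ a *zero of $G$* if

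$$\begin{bmatrix}A_G-\lambda I&B_{G1}\\C&0\end{bmatrix}\tag{16}$$

has a nontrivial kernel. Thus the zeros of $G$ belong to the channel from $q$ to $y$, and those of $G^\top$ to the channel from $u$ to $p$.

**Definition 3.** The system $G$ is *nonresonant* if it has finitely many zeros, and any two distinct zeros of equal modulus are complex conjugates whose ratio is not a root of unity.

**Lemma 4.** If $n_\Delta\le\min(n_G,n_u,n_y)$, then $G$ and $G^\top$ are nonresonant for Lebesgue almost every $(A_G,B_{G1},B_{G2},C_{G1},C_{G2})$.

*Proof.* By symmetry it suffices to treat $G$. Let $C'$ consist of the first $n_\Delta$ rows of $C$. The matrix $C'B_{G1}$ is invertible for almost every $(B_{G1},C)$. Fix such a pair, and let

$$\Pi=I-B_{G1}(C'B_{G1})^{-1}C'.$$

A nonzero kernel vector $(x,q)$ of (16) has $x\ne0$, $C'x=0$ and $\Pi A_Gx=\lambda x$. Every zero is therefore an eigenvalue of $\Pi A_G|_{\ker C'}$. The linear map $A_G\mapsto\Pi A_G|_{\ker C'}$ is onto the endomorphisms of $\ker C'$. It remains to show that the matrices whose eigenvalues $\lambda_i$ violate Definition 3 form a null set.

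For such a matrix, either two of the products $\lambda_i\lambda_j$ with $i\le j$ coincide, or two of the powers $\lambda_i^m$ coincide for some $m\ge1$. Each of these countably many events is the vanishing of a discriminant, which is a polynomial in the matrix entries. None of the polynomials vanishes at a diagonal matrix of distinct primes, so each zero set is null. ∎

### B. Necessary and Sufficient Stability Condition

The next lemma uses a dominant-mode argument of the kind used for termination of linear loops [19].

**Lemma 5.** Let $G$ be nonresonant and satisfy Assumption 2. If $Z_\rho(G)$ fails, then $(A(\delta),C)$ has an unobservable eigenvalue of modulus at least $\rho$ for some constant $\delta\in\mathcal D$.

*Proof.* The projection $(x,q)\mapsto x$ maps $\mathcal W$ onto $\mathcal V$. If $\dim\mathcal W>\dim\mathcal V$, then the map $(x,q)\mapsto(A_G-\lambda I)x+B_{G1}q$ between their complexifications has a kernel for every $\lambda$. This is impossible, since there are finitely many zeros. Hence $\mathcal W$ is the graph of a linear map $F$ on $\mathcal V$. Every eigenvalue of $S=(A_G+B_{G1}F)|_{\mathcal V}$ is a zero of $G$.

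Take a solution of (5) with zero output such that $\rho^{-k}x(k)\not\to0$. As in the proof of Theorem 2, it stays in $\mathcal W$ together with its signal $q$. Thus

$$x(k)=S^kx(0),\qquad q(k)=Fx(k),\qquad |q_i(k)|\le|p_i(k)|.\tag{17}$$

Expand $x(0)$ in generalized eigenvectors of $S$. Let $\lambda$ have the largest modulus among the eigenvalues that occur. Then $|\lambda|\ge\rho$, and by nonresonance only $\lambda$ and $\bar\lambda$ have this modulus. The Jordan form gives an integer $m\ge0$ and an eigenvector $x^\circ$ for $\lambda$ such that

$$x(k)=k^m\big(\operatorname{Re}(\lambda^kx^\circ)+o(|\lambda|^k)\big).$$

The vector $x^\circ$ is real if $\lambda$ is real. Put $q^\circ=Fx^\circ$ and $p^\circ=C_{G2}x^\circ+D_{G3}q^\circ$.

If $\lambda$ is real, passing to the limit in (17) gives $|q_i^\circ|\le|p_i^\circ|$ for each $i$.

If $\lambda$ is not real, every point of the unit circle is a limit point of $(\lambda/|\lambda|)^k$. Then (17) gives

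$$|\operatorname{Re}(tq_i^\circ)|\le|\operatorname{Re}(tp_i^\circ)|\qquad\text{for all }t\in\mathbb C.$$

The real-linear functional on the left vanishes on the kernel of the one on the right. It is therefore a real multiple of it, with a factor that can be taken in $[-1,1]$.

In both cases $q^\circ=\delta p^\circ$ for some $\delta\in\mathcal D$. It follows that $A(\delta)x^\circ=\lambda x^\circ$ and $Cx^\circ=0$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $G$ and $G^\top$ be nonresonant. By Lemma 4, nonresonance holds for almost every plant with $n_\Delta\le\min(n_G,n_u,n_y)$. For each $\rho\in(0,1]$ the following are equivalent.

(a) A REN solves Problem 1.

(b) For every $\Delta\in\mathcal S$, some causal output-feedback law achieves $\|x(k)\|\le c\sigma^k\|x(0)\|$ for all $x(0)$ and $k$. The law may be discontinuous and time varying. The law and the constants $c$ and $\sigma<\rho$ may depend on $\Delta$.

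(c) For every $\delta\in\mathcal D$, all uncontrollable eigenvalues of $(A(\delta),B)$ and all unobservable eigenvalues of $(A(\delta),C)$ have modulus less than $\rho$.

*Proof.* Statement (a) implies (b) by taking $\xi(0)=0$.

Assume (b), and take $\Delta(p)=\delta p$. Uncontrollable modes evolve independently of $u$, so their eigenvalues have modulus at most $\sigma$. The trajectory from $x(0)=0$ is zero, so the law responds to zero measurements with $Bu=0$. Every unforced trajectory in the unobservable subspace is therefore a closed-loop trajectory. The unobservable eigenvalues thus also have modulus at most $\sigma$, which proves (c).

If (c) holds, Lemma 5 gives $Z_\rho(G)$ and $Z_\rho(G^\top)$. Theorem 1 then gives (a). ∎

Condition (c) needs checking only at the finitely many zeros with $|\lambda|\ge\rho$. It fails exactly when (16), for $G$ or $G^\top$, has a nonzero kernel vector $(x^\circ,q^\circ)$ at such a zero with

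$$q_i^\circ\in[-1,1]\cdot p_i^\circ\qquad\text{for all }i.\tag{18}$$

For almost every plant these kernels are one-dimensional, so the test compares $n_\Delta$ pairs of numbers per zero. A zero at which some ratio $q_i^\circ/p_i^\circ$ is not real then imposes no restriction, however small that ratio is.

## IV. Examples

### A. The Inverted Pendulum

The pendulum of [1] has two states. Both $B_{G1}$ and $B_{G2}$ are nonzero multiples of $[0\ \ 1]^\top$, both $y$ and $p$ equal the angle, and the $(1,2)$ entry of $A_G$ is nonzero. Neither $G$ nor $G^\top$ has a zero. By Theorem 3, a REN globally stabilizes the pendulum from angle measurements at every prescribed rate $\rho>0$.

### B. An Unbounded Gap

For $L>0$ and $\Delta\in\mathcal S$, for example $\Delta=\tanh$, consider

$$
\begin{aligned}
x_1(k+1)&=x_1(k)-2x_2(k),\\
x_2(k+1)&=2x_1(k)+x_2(k)+u(k),\\
x_3(k+1)&=x_2(k)+\Delta(Lx_1(k)),\qquad y(k)=x_3(k).
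\end{aligned}
$$

The only zero of $G^\top$ is $0$. The zeros of $G$ are $1\pm2\mathrm i$. Their ratio $(-3+4\mathrm i)/5$ is not an algebraic integer, so it is not a root of unity. At $1+2\mathrm i$, the kernel of (16) is spanned by $x^\circ=(1,-\mathrm i,0)$ and $q^\circ=\mathrm i$, with $p^\circ=L$. Thus (18) fails there and at the conjugate zero. Theorem 3 gives a stabilizing REN for every $L>0$ and every $\rho\in(0,1]$.

Here $\mathcal W=\{x_3=0,\ q=-x_2\}$. With $S=\begin{bmatrix}1&-2\\2&1\end{bmatrix}$ and $X_1$ the leading $2\times2$ block of $X$, inequality (13) reads

$$S^\top X_1S-\rho^2X_1+\Lambda\operatorname{diag}(L^2,-1)\prec0.$$

The trace of the left side is $(5-\rho^2)\operatorname{tr}X_1+\Lambda(L^2-1)$, which is positive for $L\ge1$. By Theorem 2, the inequality of [1] is infeasible for all $L\ge1$, at every rate, order and width. The same holds for the quadratic observer certificates described after Theorem 2.

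### C. Necessity of the Hypotheses

*1) A sector bound does not suffice.* Consider

$$x_1(k+1)=5x_1(k)+u(k),\quad x_2(k+1)=2x_1(k)+\Delta(x_1(k)),\quad y(k)=x_2(k).$$

Zero-output solutions of (5) and of its transpose vanish after one step, so $Z_\rho(G)$ and $Z_\rho(G^\top)$ hold for every $\rho$. Let $\Delta$ have period 2 and equal $2p/3$ on $[-\frac34,\frac34]$ and $2(1-p)$ on $[\frac34,\frac54]$. It is Lipschitz and lies in the sector $[-1,1]$.

The function $2p+\Delta(p)$ is constant on each interval $[\frac34,\frac54]+2m$, $m\in\mathbb Z$. Suppose that a closed interval of initial values $x_1(0)$ has produced identical measurements, and that the corresponding values $x_1(k)$ fill one of these intervals. Then the next measurements are also identical. The values $x_1(k+1)$ fill an interval of length $\frac52$, which contains another such interval. By nested intervals, every causal controller admits an initial state with $|x_1(k)|\ge\frac34$ for all $k$, even if it knows $\Delta$.

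*2) The controller needs information about $\Delta$.* This is a simple case of the argument of Xie and Guo [18]. The plant $x(k+1)=4\Delta(x(k))+u(k)$, $y=x$, satisfies both zero-dynamics conditions. Fix a causal controller that does not depend on $\Delta$, and start from $x(0)=1$. We assign the values of $\Delta$ along the trajectory.

If $|x|$ has at least doubled at each step, then $x(k)$ lies at distance at least $|x(k)|/2$ from the convex hull of $0$ and the earlier states. The Lipschitz condition therefore leaves an interval of length at least $|x(k)|$ for $\Delta(x(k))$. One of its endpoints gives $|x(k+1)|\ge2|x(k)|$. Interpolating the assigned values gives a map $\Delta\in\mathcal S$ that the controller does not stabilize.

*3) The generic equivalence needs a dimension condition.* Take $n_\Delta=2$, $n_y=1$ and any input matrix $B$. Let the unforced plant be

$$
\begin{aligned}
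x_1(k+1)&=x_2(k),\qquad x_2(k+1)=-\tfrac9{16}x_1(k)+\tfrac32q_1(k),\\
x_3(k+1)&=q_2(k),\qquad p_1=p_2=x_2,\qquad y=x_3.
\end{aligned}
$$

Every $A(\delta)$ has spectral radius $\frac34$. For fixed $\rho>\frac34$, condition (c) therefore holds for all nearby plants.

There is a 4-periodic trajectory with zero output on which $x_2$ takes the values $2,1,-2,-1$, with $q_1(k)=\frac7{24}x_2(k+1)$ and $q_2=0$. In each channel, the four pairs $(p_i,q_i)$ and the origin have distinct abscissas and are joined by slopes of modulus at most $\frac78$.

The map from 4-periodic $q_2$ to the 4-periodic output is a shift, so it remains invertible for nearby plants. For each such plant, keeping $q_1$ and changing $q_2$ slightly restores zero output. The perturbed pairs are still interpolated by some $\Delta\in\mathcal S$. The resulting plant has a nonzero periodic trajectory with zero input and output, which contradicts (b). Thus (c) holds and (b) fails on an open set of plants.

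## V. Conclusion

For well-posed plants with known slope-restricted nonlinearities, two conditions on zero-output trajectories suffice for global exponential stabilization by a time-invariant REN. They follow from two uncoupled LMIs, which are feasible whenever the bilinear inequality of [1] is. For almost every plant with no more nonlinearities than states, inputs or outputs, they reduce to a test on constant gains that is also necessary for stabilizing the whole slope class by arbitrary causal controllers. The construction uses finite grids and universal approximation, and we do not know whether networks of polynomial size can achieve the same rates.
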